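# Discrete-Time Limits of Stochastic Timing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended mixed strategies for continuous-time timing games are meant to represent limits of play in discrete time. We determine the limits of exact subgame-perfect equilibria for two classes of stochastic games. We assume that payoffs are bounded and uniformly continuous in conditional mean, that a tie is no better than leading or following, and that nobody stops whose continuation value exceeds his leader payoff. In symmetric games, with any filtration and any pattern of first- and second-mover advantages, the payoffs of symmetric equilibria converge to the value of one constrained stopping problem. In asymmetric games where follower payoffs do not fall in expectation under a second-mover advantage and all stopping times are predictable, the date of the first move has the same limit in all equilibria: the latest stopping time that nobody wants to preempt. Both statements need a regularity condition that fails for at most countably many values of a bonus for the leader. The results derive the outcome probabilities of symmetric preemption and confirm the standard equilibrium of the real option entry model. They also show that a preemption equilibrium of Riedel and Steg (2014) can be far from every equilibrium of every nearby discrete-time game.

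*JEL subject classification:* C61, C73, D21, L13

*MSC subject classification:* 60G40, 91A15, 91A55

*Keywords:* timing games, preemption, discrete-time limit, equilibrium selection, optimal stopping

## 1 Introduction

This paper asks which outcome of a stochastic timing game emerges when the players can move frequently, but not continuously. Fudenberg and Tirole (1985) enlarged the strategy spaces of continuous-time games in order to capture such outcomes. Riedel and Steg (2014) carried their construction over to uncertainty, which gave the strategic real option literature its equilibrium concept. The appeal to discrete time serves there to define the outcome of a given strategy profile. It leaves open whether the *equilibria* obtained are limits of equilibria.

They need not be. With extended mixed strategies, immediate stopping is an equilibrium whenever both players prefer leading to following, because each threat is backed by a later one. On a finite grid the chain of threats has a last link, and somebody must have a reason to stop there. Section 3.1 gives a game that satisfies the hypotheses of the existence theorem of Riedel and Steg, but whose preemption equilibrium is not approached by any discrete-time equilibria. In other games preemption is unavoidable. The problem is to tell these cases apart.

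Our answer is that backward induction selects the best plan that no player wants to preempt. We prove this for games with any number of players that end at the first move, where a payoff depends on whether the player stops alone, jointly, or not at all. Payoffs are bounded and uniformly continuous in conditional mean, and ties are no better than leading or following. The discrete games may use any grids and any uniformly small perturbation of the payoffs. We exclude stopping by a player whose continuation value exceeds his leader payoff, which is no restriction if ties are strictly worse than following.

Theorem 3.2 treats symmetric equilibria of symmetric games. Phases of preemption and attrition may alternate at random, and the filtration is arbitrary. The limit payoff is the value of stopping the smaller of the leader and follower payoffs, subject to the constraint that waiting is always worth at least the leader payoff. Where this value is below the leader payoff, we recover the outcome probabilities of extended mixed strategies.

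Theorem 3.7 treats all equilibria, pure or mixed, of asymmetric preemption games. Here a follower payoff does not fall in expectation while the player prefers following, and every stopping time is predictable, as under Brownian information. The discrete games may have many equilibria, yet the date of the first move has a single limit. So do the realized payoffs, unless the game ends at once.

The limits jump at the parameters where preemption breaks out, so both theorems need a regularity condition. It holds for all but countably many values of a bonus for the leader. Without it we obtain upper and lower bounds, which are attained in the symmetric case.

The closest earlier result is due to Steg (2018a). He shows that the preemption equilibrium of the deterministic model of Fudenberg and Tirole is the limit of the symmetric equilibria on fine grids. We know of no corresponding theorem for general stochastic or asymmetric games. Fudenberg and Levine (1986) and Simon and Stinchcombe (1989) relate discrete and continuous time through approximate equilibria, whereas ours are exact. Rapsch (2025) recovers the outcome probabilities of extended mixed strategies on an enlarged time axis.

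A second line of work constructs equilibria directly in continuous time; see, e.g., Laraki and Solan (2013), Décamps et al. (2024) and Christensen and Oliú (2026). We borrow two ideas from this line. Steg (2015, Section 8) finds the symmetric equilibrium with the least preemption by repeatedly stopping the minimum of the leader and follower payoffs and marking the times at which preemption is inevitable. Our constrained problem is modelled on that iteration. The observation that a firm can secure its follower payoff in investment games is from Steg (2018b). Fudenberg and Tirole already favoured late equilibria on grounds of Pareto dominance. Here the selection comes from backward induction.

Section 2 describes the games. Section 3 contains the limit theorems, and Section 4 applies them. Proofs and technical results are in the appendix. Numbered results of Riedel and Steg refer to their 2014 version.

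## 2 Timing games and their discrete-time approximations

Fix a horizon $T<\infty$ and a filtered probability space $(\Omega,\mathscr F,(\mathscr F_t)_{t\le T},P)$. Let $\mathscr T$ be the set of stopping times with values in $[0,T]$, and $\mathscr T_\vartheta:=\{\tau\in\mathscr T:\tau\ge\vartheta\}$. As in Riedel and Steg (2014), each $\vartheta\in\mathscr T$ starts a subgame.

There are $N\ge2$ players, and the first stop ends the game. If this happens at time $t$, player $i$ receives $L^i_t$ if he stops alone, $M^i_t$ if he stops together with others, and $F^i_t$ if he does not stop. If nobody ever stops, he receives $F^i_T$. Call this game $\Gamma$.

Player $i$'s first-mover advantage is $A^i:=L^i-F^i$. Let $A^{(2)}$ be the second largest of $A^1,\dots,A^N$. The *preemption region* is $\{A^{(2)}>0\}$. We write $X_t:=(t,(L^i_t,F^i_t,M^i_t)_{i\le N})$, and $\|\cdot\|$ is the sum norm.

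**Assumption 2.1.**

(i) The filtration satisfies the usual conditions, and $X$ is adapted, càdlàg and bounded.

(ii) $M^i\le L^i\wedge F^i$ for all $i$.

(iii) There is a function $\rho$ with $\rho(0+)=0$ such that $E[\|X_\tau-X_\sigma\|\mid\mathscr F_\sigma]\le\rho(h)$ for all $h>0$ and all stopping times $\sigma\le\tau\le\sigma+h$.

This assumption is in force throughout. Part (iii) holds for Lipschitz functions of diffusions with bounded coefficients, and it allows jumps with bounded intensity. The constant $K$ will bound $\|X_t-X_s\|$ and all differences between payoffs in the games considered.

For arbitrary $\sigma\le\tau$, Markov's inequality bounds the expectation in (iii) by $\rho(h)+KE[\tau-\sigma\mid\mathscr F_\sigma]/h$. Taking the infimum over $h$, we may and do assume that $\rho$ is concave and nondecreasing and that

$$E[\|X_\tau-X_\sigma\|\mid\mathscr F_\sigma]\le\rho\bigl(E[\tau-\sigma\mid\mathscr F_\sigma]\bigr)\qquad\text{for all }\sigma\le\tau. \tag{2.1}$$

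**Definition 2.2.** An *approximating sequence* consists of numbers $\Delta_n\to0$ and games $\Gamma_n$ of the following form. At each date $s$ of a finite grid $\mathbb T_n\supset\{0,T\}$ with mesh at most $\Delta_n$, the players observe $\mathscr F_s$ and decide simultaneously whether to stop. The payoffs $\ell^i_s,f^i_s,m^i_s$ are $\mathscr F_s$-measurable, lie within $\Delta_n$ of $L^i_s,F^i_s,M^i_s$, and satisfy $m^i_s\le\ell^i_s\wedge f^i_s$. If nobody stops, $i$ receives an $\mathscr F_T$-measurable $\xi^i$ within $\Delta_n$ of $F^i_T$.

If the payoffs agree exactly with those of $\Gamma$, we speak of *sampled* games. We usually suppress the index $n$.

Let $q^i_s$ be the $\mathscr F_s$-measurable probability that $i$ stops at $s$, and $p^i_s:=1-\prod_{j\ne i}(1-q^j_s)$ the probability that a rival does. Let $V^i_s$ be $i$'s expected payoff from date $s$ on. His continuation value is $W^i_s:=E[V^i_{s^+}\mid\mathscr F_s]$, where $s^+$ is the next date, and $W^i_T:=\xi^i$. An *equilibrium* is always subgame-perfect. This means that at every date

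$$V^i_s=\max\bigl\{p^i_sm^i_s+(1-p^i_s)\ell^i_s,\;\;p^i_sf^i_s+(1-p^i_s)W^i_s\bigr\}, \tag{2.2}$$

where the first term attains the maximum if $q^i_s>0$ and the second does if $q^i_s<1$.

**Definition 2.3.** An equilibrium is *admissible* if $q^i_s>0$ implies $W^i_s\le\ell^i_s$.

This only removes actions that are weakly dominated in the stage game. If $m^i<f^i$ for all $i$, every equilibrium is admissible. An admissible equilibrium always exists: working backwards, let the lowest-numbered player with $W^i_s<\ell^i_s$ stop, if there is one, and let all others wait.

For $\vartheta\in\mathscr T$ let $\lceil\vartheta\rceil$ be the first grid date not before $\vartheta$. The payoff in the subgame at $\vartheta$ is

$$V^{i,n}(\vartheta):=E[V^i_{\lceil\vartheta\rceil}\mid\mathscr F_\vartheta].$$

We write $\theta_n$ for the date at which this subgame ends, with $\theta_n=T$ if nobody stops, and $\Pi^i_n$ for the realized payoffs. Both depend on the players' randomizations.

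**Remark 2.4.** Many unbounded, infinite-horizon models can be brought into this form.

(i) Let $\Lambda$ be a uniformly integrable martingale with a strictly positive terminal value. Divide all payoffs by $\Lambda$, and give $P$ a density proportional to that terminal value. By Bayes' rule this preserves all comparisons of conditional expected payoffs. Hence our assumptions need only hold after such a normalization.

(ii) Suppose the normalized payoffs on $[0,\infty)$ satisfy Assumption 2.1 and tend to zero uniformly. Then the time change $t\mapsto1-e^{-t}$ gives a game on $[0,1]$ that satisfies the assumption. Infinite grids are covered as well. Cut an equilibrium at a late date, relabel that date as $T$, and take the continuation value as $\xi^i$.

## 3 Limits of discrete-time equilibria

### 3.1 An issue with preemption equilibria

Take two players, $T=2$, and the deterministic symmetric payoffs

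$$L_t=t,\qquad F_t=t+\tfrac14\cos(\pi t),\qquad M=(L\wedge F)-1. \tag{3.1}$$

The preemption region is $(\frac12,\frac32)$. Keep the payoffs constant after time $2$, and let never stopping be worth $F_2=\frac94$. Then Theorem 3.3 of Riedel and Steg (2014) applies. Its equilibrium ends the game at time $\frac12$ with payoffs $\frac12$.

In a sampled game, however, the continuation value at the last date is $\frac94$, which exceeds every leader payoff. Waiting is strictly dominant there, and by induction at every date. The unique equilibrium pays $\frac94$.

So a first-mover advantage leads to preemption only if the alternative is poor enough. To express that this comparison is not on a knife edge, we perturb the game. For $c\ge0$ let $\Gamma^c$ be the game with leader payoffs

$$L^{i,c}_t:=L^i_t+c\,b_t,\qquad b_t:=1+T-t,$$

and all other payoffs unchanged. A superscript $c$ marks objects belonging to $\Gamma^c$.

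### 3.2 Symmetric games

In this subsection the payoffs of $\Gamma$ and $\Gamma_n$ do not depend on $i$. Each $\Gamma_n$ has an admissible symmetric equilibrium, given by

$$p_s=0\quad\text{if }W_s\ge\ell_s,\qquad p_s=\frac{\ell_s-W_s}{\ell_s-W_s+f_s-m_s}\quad\text{if }W_s<\ell_s .$$

It is the only symmetric equilibrium if $m<f$.

**Definition 3.1.** Put $Y_t:=L_t\wedge F_t$ for $t<T$ and $Y_T:=F_T$. A stopping time $\tau\in\mathscr T_\vartheta$ is *self-enforcing* from $\vartheta$ if

$$E[Y_\tau\mid\mathscr F_\sigma]\ge L_\sigma\quad\text{on }\{\sigma<\tau\},\quad\text{for all }\sigma\in\mathscr T_\vartheta .$$

Let

$$U_\vartheta:=\operatorname*{ess\,sup}\bigl\{E[Y_\tau\mid\mathscr F_\vartheta]:\tau\text{ is self-enforcing from }\vartheta\bigr\}.$$

The choice $\tau=\vartheta$ is always self-enforcing, so $U_\vartheta\ge Y_\vartheta$. The payoff $M$ plays no role in the definition.

**Theorem 3.2.** *Let $\Gamma$ be symmetric and satisfy Assumption 2.1, and fix $\vartheta\in\mathscr T$. Take any symmetric approximating sequence and any symmetric equilibria.*

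*(i) The limit $U^+_\vartheta:=\lim_{c\downarrow0}U^c_\vartheta$ exists and is at most $U_\vartheta$. For all but countably many $c\ge0$, the game $\Gamma^c$ satisfies the regularity condition $U^+_\vartheta=U_\vartheta$.*

*(ii) $E[(V^n(\vartheta)-U_\vartheta)^+]\to0$. If the equilibria are admissible, then also $E[(U^+_\vartheta-V^n(\vartheta))^+]\to0$. Under admissibility and regularity, therefore,*

$$V^n(\vartheta)\to U_\vartheta\quad\text{in }L^1 .$$

*In general, each of $U^+_\vartheta$ and $U_\vartheta$ is the limit for admissible symmetric equilibria of some approximating sequence.*

*(iii) On $\{\vartheta<T,\ U_\vartheta<L_\vartheta\}$ we have $U_\vartheta=F_\vartheta$, and $\theta_n\to\vartheta$ in probability. On this event the law of the set of players who stop, given $\mathscr F_\vartheta$, converges in probability. Its limit is the law obtained when, in each of infinitely many rounds, all players stop independently with the probability $\alpha$ given by*

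$$(1-\alpha)^{N-1}=\frac{F_\vartheta-M_\vartheta}{L_\vartheta-M_\vartheta}.$$

*Proof:* See appendix.

For $N=2$, part (iii) gives $\alpha=(L_\vartheta-F_\vartheta)/(L_\vartheta-M_\vartheta)$. Each player leads with probability $(1-\alpha)/(2-\alpha)$, and they collide with probability $\alpha/(2-\alpha)$. These are the strategies and outcome probabilities of Proposition 3.1 and Definition 2.9 in Riedel and Steg (2014). The theorem derives them where $L>U$, which can be a much smaller set than $\{L>F\}$.

The difficulty in part (ii) is that an arbitrarily small discretization error can start preemption, which then spreads backwards and causes a large loss. The bonus $cb$ provides the slack to absorb such errors. Less slack is needed if the approximation creates no new first-mover advantages, as with sampled games.

**Proposition 3.3.** *In the setting of Theorem 3.2, let the equilibria be admissible and suppose that $\ell_s>f_s$ only where $L_s>F_s$. Let $\tau\in\mathscr T_\vartheta$ and $\delta>0$ satisfy $E[Y_\tau\mid\mathscr F_\sigma]\ge L_\sigma+\delta$ on $\{\sigma<\tau,\ L_\sigma>F_\sigma\}$ for all $\sigma\in\mathscr T_\vartheta$. Then $\liminf_nV^n(\vartheta)\ge E[Y_\tau\mid\mathscr F_\vartheta]$ a.s.*

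*Proof:* See appendix.

For instance, consider a deterministic game in which $Y$ attains a maximum strictly above $\sup\{L_t:L_t>F_t\}$. This is the situation in which Fudenberg and Tirole (1985) find late joint adoption as an alternative to preemption. The admissible symmetric equilibria of the sampled games then have payoffs converging to $\max Y$, the payoff of the best late equilibrium.

### 3.3 Asymmetric preemption games

We now drop symmetry of both the game and the equilibria. Let $\gamma^i(\sigma):=\inf\{t\ge\sigma:A^i_t\ge0\}\wedge T$.

**Assumption 3.4.**

(i) $F^i_\sigma\le E[F^i_\tau\mid\mathscr F_\sigma]$ for all $i$ and all stopping times $\sigma\le\tau\le\gamma^i(\sigma)$.

(ii) $X$ is continuous, and every stopping time is predictable.

Part (i) excludes wars of attrition. It is the natural property of investment games in which one firm's investment does not benefit its rival. It holds in the general model of Steg (2018b), which nests those of Fudenberg and Tirole (1985), Weeds (2002) and Pawlina and Kort (2006). The condition on the filtration in (ii) holds in deterministic games and for Brownian filtrations.

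Outside the preemption region at most one player strictly wants to lead. The natural payoff from ending the game there is therefore $R^i:=L^i\vee F^i$.

**Definition 3.5.** A stopping time $\tau\in\mathscr T_\vartheta$ is *sustainable* from $\vartheta$ if $A^{(2)}_\tau\le0$ on $\{\tau>\vartheta\}$ and

$$E[R^i_\tau\mid\mathscr F_\sigma]\ge L^i_\sigma\quad\text{on }\{\sigma<\tau\},\quad\text{for all }i\text{ and all }\sigma\in\mathscr T_\vartheta. \tag{3.2}$$

A sustainable plan may cross the preemption region any number of times. It may not end there, except at its start.

**Lemma 3.6.** *Under Assumptions 2.1 and 3.4 there is a largest sustainable time $\tau^*=\tau^*(\vartheta)$. Every sustainable $\tau$ satisfies*

$$E[R^i_\tau\mid\mathscr F_\sigma]\ge R^i_\sigma\qquad\text{for all stopping times }\vartheta\le\sigma\le\tau. \tag{3.3}$$

*Proof:* See appendix.

By (3.3), all players weakly prefer $\tau^*$ to any other sustainable time. Write $\tau^c$ for the largest sustainable time in $\Gamma^c$, a game that also satisfies Assumption 3.4.

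**Theorem 3.7.** *Let Assumptions 2.1 and 3.4 hold, and fix $\vartheta\in\mathscr T$. Take any approximating sequence and any equilibria.*

*(i) As $c\downarrow0$, $\tau^c$ increases to some $\tau^+\le\tau^*$. For all but countably many $c\ge0$, the game $\Gamma^c$ satisfies the regularity condition $\tau^+=\tau^*$.*

*(ii) $E[(\theta_n-\tau^*)^+]\to0$. If the equilibria are admissible, then also $E[(\tau^+-\theta_n)^+]\to0$.*

*(iii) Under admissibility and regularity,*

$$\theta_n\to\tau^*\ \text{ in probability},\qquad \Pi^i_n\to R^i_{\tau^*}\ \text{ in }L^1\text{ on }\{\tau^*>\vartheta\}.$$

*Proof:* See appendix.

Part (iii) also assigns the roles on $\{\tau^*>\vartheta\}$. A player with $A^i_{\tau^*}>0$ is the sole leader with probability tending to one. A player with $M^i_{\tau^*}<R^i_{\tau^*}$ takes part in a tie with vanishing probability. Riedel and Steg (2014, Section 3.1) build these two properties into their strategies at the boundary of the preemption region. Here they are consequences of equilibrium.

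The date, on the other hand, can differ from theirs. In a regular game, the limit outcome occurs by the first entry into the preemption region if and only if no sustainable time goes beyond that entry. In game (3.1), the time $2$ is sustainable in $\Gamma^c$ for $c\le\frac14$, so $\tau^+=\tau^*=2$. Ties are strictly costly, so all equilibria are admissible for large $n$. Along every approximating sequence, all equilibrium payoffs therefore tend to $\frac94$.

## 4 Illustrative examples

### 4.1 Example: entry into a new market

If the firms earn nothing before they invest, the follower payoff is the value of an option, hence a supermartingale. Then the preemption region cannot be crossed.

**Proposition 4.1.** *Let $N=2$ and $\vartheta=0$, and let Assumptions 2.1 and 3.4 hold. Suppose that $A^1\ge A^2$, that $A^1_T\ge0$, and that $F^2$ is a supermartingale. Suppose further that*

$$\tau^{\mathcal P}:=\inf\{t:A^2_t>0\}\wedge T=\inf\{t:A^2_t\ge0\}\wedge T\quad\text{a.s.},$$

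*and that $E[L^1_\tau]$ has a unique maximizer $\tau^L$ among stopping times $\tau\le\tau^{\mathcal P}$. Then $\tau^+=\tau^*=\tau^L$.*

*Proof:* See appendix.

Thus all admissible equilibria converge to the outcome in which the stronger firm invests optimally, subject to moving before its rival wants to lead. Steg (2018b) supports this outcome as an equilibrium in continuous time.

Consider in particular the symmetric model in Section 4.2 of Riedel and Steg (2014). Demand $x_t$ is a nondegenerate geometric Brownian motion with drift $r_0$, and the discount rate is $r>r_0\vee0$. All payoffs have the form $e^{-rt}h(x_t)$ with $h$ Lipschitz. Choose $r'\in(r_0\vee0,r)$ and put

$$\Lambda_t:=1+\int_0^te^{-r's}x_s\,ds+\frac{e^{-r't}x_t}{r'-r_0}.$$

This is a uniformly integrable martingale, and each payoff process $Z$ satisfies $|Z_t|\le Ce^{-(r-r')t}\Lambda_t$. For $\sigma\le\tau\le\sigma+\delta$ and $\delta\le1$, the conditional means of $|Z_\tau-Z_\sigma|$ and $|\Lambda_\tau-\Lambda_\sigma|$ are at most $C\sqrt\delta\,\Lambda_\sigma$. By Bayes' rule, $Z/\Lambda$ satisfies Assumption 2.1(iii) under the new measure. So Remark 2.4 applies.

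Let $x_0$ lie below the preemption threshold $x^P$. Then $\tau^{\mathcal P}$ is the hitting time of $x^P$. Before that time $F$ is a martingale and $L<F$, and at that time $L=F$. Hence $\tau^L=\tau^{\mathcal P}$. In all admissible equilibria on fine grids, symmetric or not, the first investment date converges to $\tau^{\mathcal P}$ and the expected payoffs converge to $F_0$. These are the date and the payoffs of their Proposition 4.2.

### 4.2 Example: the risk of bad news

Let $N=2$ and $T=2$. The only uncertainty is the arrival of bad news at an exponential time $\zeta$ with rate $\lambda>0$. For some $a>1$ let

$$L_t=1,\qquad M_t=-1,\qquad F_t=a\,(t-1)^+\,\mathbf 1_{t<\zeta}.$$

So a prize of $1$ can be grabbed at any time, while patience earns each player $a$ unless the news arrives. Proposition 3.1 of Riedel and Steg makes immediate preemption an equilibrium for every $a$ and $\lambda$.

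Any stopping time is constant until $\zeta$, which gives $E[Y_\tau]\le\max\{e^{-\lambda},ae^{-2\lambda}\}$. The time $\zeta\wedge2$ is worth $ae^{-\lambda(2-t)}$ at $t<\zeta$, so it is self-enforcing exactly if $a\ge e^{2\lambda}$. The same computations in $\Gamma^c$ leave three cases.

- If $a>e^{2\lambda}$, then $U^+_0=U_0=ae^{-2\lambda}$, and symmetric equilibrium payoffs converge to this value.
- If $a<e^{2\lambda}$, then $U^+_0=U_0=0$. In the limit the game ends at once. Each player leads with probability $\frac13$, and they collide with probability $\frac13$.
- If $a=e^{2\lambda}$, then $U^+_0=0$ and $U_0=1$. Both values are limits, so regularity cannot be omitted from Theorem 3.2.

### 4.3 Example: starting inside the preemption region

Let $N=2$, $L\equiv1$, $F\equiv0$ and $M\equiv-1$, with a Brownian filtration. Then $\tau^*(0)=0$. Every sampled game has the mixed equilibrium with payoffs $(0,0)$, and an equilibrium with payoffs $(1,0)$ in which player 1 stops at each date.

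The players can also use the sign of the first Brownian increment to decide who stops from the second date on. The continuation values at time $0$ are then $(\frac12,\frac12)$. Stopping with probability $\frac13$ at time $0$ completes an equilibrium with payoffs $(\frac13,\frac13)$. Thus the payoff statement of Theorem 3.7 does not extend to $\{\tau^*=\vartheta\}$.

## 5 Conclusion

In the games studied here, extended mixed strategies correctly describe symmetric preemption and the assignment of roles at the boundary of the preemption region. They also admit preemption that no fine discrete-time game produces. Under our regularity conditions, whether preemption occurs is decided by a constrained stopping problem that involves no strategies and does not depend on the cost of a tie.

It matters that ties are no better than following. If a fair coin picked the leader, stopping by both of two players would be a strict stage equilibrium wherever $L>F$, whatever the continuation values.

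Some questions remain open. We have not treated asymmetric wars of attrition, asymmetric games with unpredictable news, or approximations that change the filtration. For attrition phases of symmetric games we have proved convergence of payoffs, but not of stopping rates. Nor have we constructed continuous-time strategies that support $\tau^*$ in general.

## A Appendix

The proofs rest on three lemmas in Section A.2. Lemma A.1 bounds what a player can secure, Lemma A.2 gives the lower bounds, and Lemma A.3 turns limits of equilibrium play into stopping times. Throughout, $s$ is a grid date and

$$r_n:=\rho(\Delta_n)+2\Delta_n,\qquad \varepsilon_n:=\sqrt{Kr_n}+\Delta_n+\rho(\Delta_n)\to0 .$$

### A.1 Proofs

**Proof of Theorem 3.2.** (i) Let $c>c'\ge0$ and $\sigma\le\tau$. Then

$$Y^{c'}_\tau\ge Y^c_\tau-(c-c')b_\tau\ge Y^c_\tau-(c-c')b_\sigma .$$

So a time that is self-enforcing in $\Gamma^c$ is self-enforcing in $\Gamma^{c'}$, and $U^c_\vartheta-cb_\vartheta$ is nonincreasing in $c$. Its expectation has at most countably many discontinuities. Since $(\Gamma^c)^{c'}=\Gamma^{c+c'}$, the game $\Gamma^c$ is regular at every other $c$.

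(ii) *Lower bound.* Lemma A.2(a) gives $V^n(\vartheta)\ge U^c_\vartheta-cb_0-\delta_n$ for large $n$. Let $n\to\infty$ and then $c\downarrow0$.

*Upper bound.* In a symmetric equilibrium,

$$V_s=p_sf_s+(1-p_s)W_s. \tag{A.1}$$

This is (2.2) if $q_s<1$. If $q_s=1$, then $p_s=1$ and $V_s=\max\{m_s,f_s\}=f_s$.

Let $\kappa$ be the first date $s\ge\vartheta$ at which either $s=T$, or $q_s>0$ and $\ell_s\le f_s$. Put $h_s:=p_s$ for $\vartheta\le s<\kappa$ and $h_s:=1$ for $s\ge\kappa$. Define a random probability measure on the dates $s\ge\vartheta$ by

$$\mu^n(\{s\}):=h_s\prod_{\vartheta\le u<s}(1-h_u). \tag{A.2}$$

At a date before $\kappa$ with $p_s>0$ we have $f_s<\ell_s$, so $f_s\le Y_s+\Delta_n$. Also $V_\kappa\le Y_\kappa+\Delta_n$. Indeed, $V_\kappa\le\ell_\kappa\le f_\kappa$ if $\kappa<T$, and (A.1) applies if $\kappa=T$. Backward induction in (A.1) now gives, for $s\ge\vartheta$,

$$\mu^n([s,T])\,V_s\le E\Bigl[\int_{[s,T]}(Y_u+\Delta_n)\,\mu^n(du)\Bigm|\mathscr F_s\Bigr]. \tag{A.3}$$

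The option to stop gives $V_s\ge L_s-\Delta_n-Kh_s$. Hence condition (A.7) of Lemma A.3 holds with $H=Y$ and $J=L$. It still holds for $\tilde\mu^n:=\mathbf 1_{\{V^n(\vartheta)>U_\vartheta\}}\mu^n$, since the event belongs to $\mathscr F_\vartheta$. By (A.3),

$$E[(V^n(\vartheta)-U_\vartheta)^+]\le E\int(Y_u-U_\vartheta)\,\tilde\mu^n(du)+\Delta_n .$$

Pass to a subsequence along which the left side converges, and apply Lemma A.3 to $\tilde\mu^n$. By part (a), the resulting time $\tau$ is self-enforcing. By part (b), the limit of the left side is at most $E[\mu([0,T])(Y_\tau-U_\vartheta)]$. This is nonpositive because $\mu([0,T])$ is $\mathscr F_\vartheta$-measurable.

*Both bounds are attained.* Use admissible symmetric equilibria. For fixed $c>0$, the sampled games of $\Gamma^c$ satisfy $E[(V^n(\vartheta)-U^c_\vartheta)^+]\to0$. Letting $c=c_n\downarrow0$ slowly gives an approximating sequence for $\Gamma$ with $E[(V^n(\vartheta)-U^+_\vartheta)^+]\to0$. By the lower bound, its limit is $U^+_\vartheta$.

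Next subtract $cb$ from $L$ and $M$. Adding the bonus $cb$ to this game restores $L$ and $F$. By Lemma A.2(a), its sampled games satisfy $V^n(\vartheta)\ge U_\vartheta-cb_0-\delta_n$. Letting $c=c_n\downarrow0$ slowly and using the upper bound gives the limit $U_\vartheta$.

(iii) Call the event $B$. A self-enforcing $\tau$ has $E[Y_\tau\mid\mathscr F_\vartheta]\ge L_\vartheta$ on $\{\tau>\vartheta\}$, so $\tau=\vartheta$ on $B$. Hence $U_\vartheta=Y_\vartheta=F_\vartheta<L_\vartheta$ on $B$.

Let $s_0,s_1,\dots$ be the successive grid dates from $\lceil\vartheta\rceil$ on, capped at $T$. Each $s_k$ tends to $\vartheta$ from the right. By Lemma A.1, $\liminf_nV_{s_k}\ge F_\vartheta$ on $B$. By (ii), $\limsup_nE[V_{s_0}\mathbf 1_B]\le E[F_\vartheta\mathbf 1_B]$. So $V_{s_0}\to F_\vartheta$ in $L^1$ on $B$.

Now $V_s\ge\ell_s$ if $p_s=0$, and $V_s=\ell_s-p_s(\ell_s-m_s)$ otherwise. Therefore

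$$p_{s_0}\to\bar p:=\frac{L_\vartheta-F_\vartheta}{L_\vartheta-M_\vartheta}>0\quad\text{in probability on }B .$$

This proves the claim where $\bar p=1$. On $B':=B\cap\{\bar p<1\}$, equation (A.1) gives $W_{s_0}\to F_\vartheta$ in probability. Thus $E[V_{s_1}\mathbf 1_{B'}]\to E[F_\vartheta\mathbf 1_{B'}]$, and the argument can be repeated. So $q_{s_k}\to\alpha$ in probability on $B'$ for every $k$. Since $\alpha>0$, the claim follows. ∎

**Proof of Proposition 3.3.** Run the induction in the proof of Lemma A.2(a) with $Q=Y$ and $C=1$. Only the inequality $f_s\ge Z_s$ at dates $s<\tau$ with $q_s>0$ needs a new argument. At such a date, $Z_s\le W_s\le\ell_s$ by admissibility. Since $Z_s\ge E[Y_\tau\mid\mathscr F_s]-2\varepsilon_n$, the margin $\delta$ excludes $L_s>F_s$ once $3\varepsilon_n<\delta$. Hence $f_s\ge\ell_s\ge Z_s$. ∎

**Proof of Lemma 3.6.** Let $\tau$ be sustainable and $\vartheta\le\sigma\le\tau$. Put $\sigma':=\gamma^i(\sigma)\wedge\tau$. Then $F^i_{\sigma'}\le E[R^i_\tau\mid\mathscr F_{\sigma'}]$. This is clear on $\{\sigma'=\tau\}$, and on $\{\sigma'<\tau\}$ it follows from $F^i_{\sigma'}\le L^i_{\sigma'}$ and (3.2). Assumption 3.4(i) gives $F^i_\sigma\le E[R^i_\tau\mid\mathscr F_\sigma]$. Together with (3.2), this is (3.3).

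Let $\tau_1,\tau_2$ be sustainable and $\tau:=\tau_1\vee\tau_2$. By (3.3), $E[R^i_\tau\mid\mathscr F_{\tau_k}]\ge R^i_{\tau_k}$ for $k=1,2$. So $\tau$ satisfies (3.2) on each event $\{\sigma<\tau_k\}$, and it is sustainable. Increasing limits of sustainable times are sustainable, by continuity and bounded convergence. The family contains $\vartheta$, so it contains its essential supremum. ∎

**Proof of Theorem 3.7.** (i) For $c>c'\ge0$ and $\sigma\le\tau$ we have $A^{(2),c'}\le A^{(2),c}$ and $R^{i,c'}_\tau\ge R^{i,c}_\tau-(c-c')b_\sigma$. So sustainability in $\Gamma^c$ implies sustainability in $\Gamma^{c'}$, and $\tau^c\le\tau^{c'}$. The game $\Gamma^c$ is regular at each continuity point of the monotone function $c\mapsto E[\tau^c]$.

(ii) The second claim follows from Lemma A.2(b), applied to $\tau^c$, by letting $c\downarrow0$.

For the first, let $\mu^n$ be the law of $\theta_n$ given $\mathscr F_T$. It is given by (A.2) with $h_s=1-\prod_i(1-q^i_s)$ for $s<T$ and $h_T=1$. In every outcome, $\Pi^i_n\le R^i_{\theta_n}+\Delta_n$. At most one player is the sole leader, and any other player $j$ receives at most $F^j_{\theta_n}+\Delta_n$. Hence

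$$\sum_i\Pi^i_n\le\sum_iR^i_{\theta_n}-\bigl(A^{(2)}_{\theta_n}\bigr)^++N\Delta_n .$$

On the other hand, Lemma A.1 and the option to stop give $V^i_s\ge R^i_s-\varepsilon_n-Kh_s$. Since $\mu^n([s,T])V^i_s=E[\Pi^i_n\mathbf 1_{\theta_n\ge s}\mid\mathscr F_s]$ on $\{s\ge\vartheta\}$, condition (A.7) holds for each of the pairs

$$(H,J)=(R^i,R^i)\qquad\text{and}\qquad(H,J)=\Bigl(\sum_iR^i-(A^{(2)})^+,\ \sum_iR^i\Bigr).$$

Pass to a subsequence along which $E[(\theta_n-\tau^*)^+]$ converges, and take $\mu$ and $\tau$ from Lemma A.3. Part (a) for the pairs $(R^i,R^i)$ gives (3.2).

As $\tau$ is predictable, there are $\sigma_k\in\mathscr T_\vartheta$ increasing to $\tau$ with $\sigma_k<\tau$ on $\{\tau>\vartheta\}$. Part (a) for the last pair gives

$$E\bigl[(A^{(2)}_\tau)^+\mathbf 1_{\tau>\vartheta}\bigr]\le\sum_iE\bigl[(R^i_\tau-R^i_{\sigma_k})\mathbf 1_{\tau>\vartheta}\bigr]\to0 .$$

So $\tau$ is sustainable, and $\tau\le\tau^*$. The function $t\mapsto(t-\tau^*)^+$ is continuous, so the limit of $E[(\theta_n-\tau^*)^+]$ equals $E\int(t-\tau^*)^+\mu(dt)$. This is zero because $\mu$ is carried by $[\vartheta,\tau]$.

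(iii) By (ii), $\theta_n\to\tau^*$ in probability. Continuity of $R^i$ then gives $E[(\Pi^i_n-R^i_{\tau^*})^+]\to0$. By Lemma A.2(b),

$$\liminf_nE[\Pi^i_n\mathbf 1_{\tau^c>\vartheta}]\ge E[R^i_{\tau^c}\mathbf 1_{\tau^c>\vartheta}]-cb_0 .$$

As $c\downarrow0$, the events $\{\tau^c>\vartheta\}$ increase to $\{\tau^*>\vartheta\}$ and $R^i_{\tau^c}\to R^i_{\tau^*}$. Hence $\liminf_nE[(\Pi^i_n-R^i_{\tau^*})\mathbf 1_{\tau^*>\vartheta}]\ge0$. The two estimates give convergence in $L^1$. ∎

**Proof of Proposition 4.1.** Here $A^{(2)}=A^2$, so $R^2_{\tau^*}=F^2_{\tau^*}$ on $\{\tau^*>0\}$. By (3.2) and the supermartingale property, $L^2_t\le F^2_t$ on $\{t<\tau^*\}$. Thus $\tau^+\le\tau^*\le\tau^{\mathcal P}$.

For $c\ge0$ let $\gamma$ be the first time from $\tau^c$ on at which $A^{1,c}\ge0$. It exists because $A^1_T\ge0$. On $\{\gamma>\tau^c\}$ we have $A^{2,c}_\gamma\le A^{1,c}_\gamma=0$, and both processes $R^{i,c}=F^i$ are submartingales on $[\tau^c,\gamma]$. So $\gamma$ is sustainable in $\Gamma^c$, which forces $\gamma=\tau^c$. Consequently $R^1=L^1$ at $\tau^*$ and, by continuity, at $\tau^+$.

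Now let $c>0$ and $\gamma_c:=\inf\{t:A^{2,c}_t\ge0\}\wedge T$. By hypothesis $\gamma_c\uparrow\tau^{\mathcal P}$ as $c\downarrow0$. Let $\sigma_c$ maximize $E[R^{1,c}_\tau]$ over $\tau\le\gamma_c$. A maximizer exists because the reward is bounded and continuous. This time is sustainable in $\Gamma^c$. Indeed, $A^{2,c}_{\sigma_c}\le0$ on $\{\sigma_c>0\}$, and (3.2) holds for player 1 by optimality and for player 2 by Assumption 3.4(i). So $\sigma_c\le\tau^c$, and (3.3) yields

$$E[R^{1,c}_{\tau^c}]\ge E[R^{1,c}_{\sigma_c}]\ge E[L^1_{\tau^L\wedge\gamma_c}].$$

Letting $c\downarrow0$ and using (3.3) once more gives $E[L^1_{\tau^*}]\ge E[L^1_{\tau^+}]\ge E[L^1_{\tau^L}]$. Uniqueness of $\tau^L$ completes the proof. ∎

### A.2 Technical results

Define $Y^i$ from $L^i$ and $F^i$ as in Definition 3.1. Note that $Y^i_u\ge Y^i_t-\|X_u-X_t\|$ whenever $t\le u$.

**Lemma A.1.** *In every equilibrium of $\Gamma_n$, $V^i_s\ge Y^i_s-\varepsilon_n$. Under Assumption 3.4(i) we also have $V^i_s\ge F^i_s-\varepsilon_n$, and $q^i_s>0$ implies $A^i_s\ge-2\varepsilon_n$.*

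*Proof.* Drop the index $i$. Put $y:=\ell\wedge f$ and $D:=\sqrt{Kr_n}$. We show $V_s\ge y_s-D$ by backward induction.

We have $W_s\ge y_s-D-r_n$. For $s=T$ this follows from $\xi\ge f_T-2\Delta_n$. For $s<T$ it follows from the induction hypothesis and (2.1). So waiting yields at least $y_s-(1-p_s)(D+r_n)$, while stopping yields at least $y_s-p_sK$. Whatever $p_s$ is, the smaller of the two deductions is at most

$$\frac{K(D+r_n)}{K+D+r_n}\le D .$$

This completes the induction. Since also $V_T\ge f_T\wedge\xi$, we obtain $V_s\ge Y_s-D-\Delta_n$ at all dates.

Now let Assumption 3.4(i) hold. Fix a grid date $t$, and put $\gamma:=\gamma^i(t)$ and $d:=\|X_{\lceil\gamma\rceil}-X_\gamma\|$. The process

$$Z_s:=F_{s\wedge\gamma}-E[d\mid\mathscr F_s]-D-\Delta_n,\qquad s\ge t,$$

is a submartingale. Because $Y_\gamma=F_\gamma$, the first part gives $V\ge Z$ at $\lceil\gamma\rceil$. At dates $t\le s<\gamma$ we have $f_s\ge Z_s$ and $V_s\ge f_s\wedge W_s$. Backward induction gives $V_t\ge Z_t\ge F_t-\varepsilon_n$.

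Finally, $q_s>0$ implies $V_s\le\ell_s\le L_s+\Delta_n$, which gives the last claim. ∎

**Lemma A.2.** *Fix $c\in(0,1]$. There are numbers $\delta_n\to0$ and an $n_0$ such that the following holds for all $n\ge n_0$, all admissible equilibria of $\Gamma_n$ and all $\vartheta$.*

*(a) In the setting of Theorem 3.2, if $\tau$ is self-enforcing in $\Gamma^c$, then $V^n(\vartheta)\ge E[Y^c_\tau\mid\mathscr F_\vartheta]-cb_0-\delta_n$.*

*(b) In the setting of Theorem 3.7, if $\tau$ is sustainable in $\Gamma^c$, then $V^{i,n}(\vartheta)\ge E[R^i_\tau\mid\mathscr F_\vartheta]-cb_0-\delta_n$ on $\{\tau>\vartheta\}$, and $E[(\tau-\theta_n)^+]\le\delta_n$.*

*Proof.* In case (a) put $Q^i:=Y^c-cb$, so that $Q^i\le Y$ and $Q^i\le F-c$. In case (b) put $Q^i:=R^{i,c}-cb=L^i\vee(F^i-cb)$, and work on the event $\{\tau>\vartheta\}\in\mathscr F_\vartheta$, where $A^{(2)}_\tau\le-c$. With $e_s:=E[\tau-s\mid\mathscr F_s]$, the hypothesis on $\tau$ gives in both cases

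$$E[Q^i_\tau\mid\mathscr F_s]\ge L^i_s+ce_s\quad\text{on }\{\vartheta\le s<\tau\}. \tag{A.4}$$

Let $C:=1+2K/c$ and $\eta_n:=C\rho(\Delta_n)+2\varepsilon_n$. Take $n$ so large that $\varepsilon_n\le c/4$ and $\rho(\eta_n/c)\le c/4$. Put $\kappa:=\lceil\tau\rceil$ and $d:=\|X_\kappa-X_\tau\|$, and define the martingales

$$Z^i_s:=E[Q^i_\tau-Cd\mid\mathscr F_s]-\varepsilon_n .$$

We prove by backward induction that

$$V^i_s\ge Z^i_s\quad\text{on }\{\vartheta\le s\le\kappa\},\text{ for all }i. \tag{A.5}$$

*Step 1: the date $\kappa$.* We need $V^i_\kappa\ge Q^i_\tau-Cd-\varepsilon_n$. Lemma A.1 gives this in case (a), and in case (b) where $A^i_\tau\le0$.

It remains to treat case (b) where $A^i_\tau>0$. Then $Q^i_\tau=L^i_\tau$, and $A^j_\tau\le-c$ for all $j\ne i$. If $p^i_\kappa=0$, then $V^i_\kappa\ge\ell^i_\kappa\ge L^i_\tau-d-\Delta_n$. Otherwise $q^j_\kappa>0$ for some $j\ne i$, and $A^j_\kappa\ge-c/2$ by Lemma A.1. Then $d\ge c/2$, so $Cd\ge K\ge Q^i_\tau-V^i_\kappa$.

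*Step 2: dates $\vartheta\le s<\kappa$.* These are the dates with $\vartheta\le s<\tau$. The induction hypothesis gives $W^i_s\ge Z^i_s$ for all $i$. Since $V^i_s\ge p^i_sf^i_s+(1-p^i_s)W^i_s$, it suffices to show that $f^i_s\ge Z^i_s$ whenever $q^j_s>0$ for some $j\ne i$.

In that event, admissibility and (A.4) give

$$L^j_s+\Delta_n\ge W^j_s\ge Z^j_s\ge L^j_s+ce_s-C\rho(\Delta_n)-\varepsilon_n .$$

Hence, by (2.1),

$$e_s\le\eta_n/c\qquad\text{and}\qquad E[\|X_\tau-X_s\|\mid\mathscr F_s]\le c/4. \tag{A.6}$$

In case (a) it follows that $Z^i_s\le E[F_\tau\mid\mathscr F_s]-c\le F_s-3c/4\le f_s$.

In case (b), both $A^{(2)}$ and $Q^i$ are 1-Lipschitz functions of $X$. So (A.6) gives $A^{(2)}_s\le-3c/4$, whereas $A^j_s\ge-c/2$ by Lemma A.1. Thus $A^i_s\le-3c/4$, and therefore $Q^i_s\le F^i_s-3c/4$. Using (A.6) again,

$$Z^i_s\le Q^i_s+c/4\le F^i_s-c/2\le f^i_s .$$

This proves (A.5).

*Step 3: conclusion.* Conditioning (A.5) at $\lceil\vartheta\rceil$ on $\mathscr F_\vartheta$ gives $V^{i,n}(\vartheta)\ge E[Q^i_\tau\mid\mathscr F_\vartheta]-\eta_n$. This yields both payoff bounds.

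By (A.6), the game can end at a date $s<\tau$ only if $e_s\le\eta_n/c$. Since $P[\theta_n=s\mid\mathscr F_T]$ is $\mathscr F_s$-measurable,

$$E[(\tau-\theta_n)^+]=\sum_sE\bigl[P[\theta_n=s\mid\mathscr F_T]\,\mathbf 1_{s<\tau}\,e_s\bigr]\le\eta_n/c .$$

Take $\delta_n:=\eta_n/c$. ∎

The last lemma starts from a compactness argument for randomized stopping times in the tradition of Baxter and Chacon (1977). Its point is that the incentive constraints pass from the randomized limit to the *end of its support*, which is an ordinary stopping time. We call a random measure $\mu$ adapted if the process $\mu([0,t])$ is adapted.

**Lemma A.3.** *Let $\mu^n$ be adapted random measures on $\mathbb T_n\cap[\vartheta,T]$ whose total masses are $\mathscr F_\vartheta$-measurable and at most one. Then there are $\nu^n\in\operatorname{conv}(\mu^n,\mu^{n+1},\dots)$ that converge weakly, a.s., to an adapted random measure $\mu$ on $[\vartheta,T]$. Put*

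$$S_t:=\mu((t,T]),\qquad\tau:=\inf\{t\ge\vartheta:S_t=0\}.$$

*Let $J=\psi(X)$ and $H=\phi(X)+\chi\mathbf 1_{t=T}$, where $\phi,\psi$ are Lipschitz, $\chi\ge0$ is bounded and $\mathscr F_T$-measurable, and $H\le J$ on $[0,T)$. Suppose that for some constant $C$, all $n$ and all dates $s<T$,*

$$E\Bigl[\int_{[s,T]}(H_u-J_s)\,\mu^n(du)\Bigm|\mathscr F_s\Bigr]\ge-C\bigl(\varepsilon_n+\mu^n(\{s\})\bigr)\quad\text{on }\{s\ge\vartheta\}. \tag{A.7}$$

*Then*

*(a) $E[H_\tau\mid\mathscr F_\sigma]\ge J_\sigma$ on $\{\sigma<\tau\}$ for all $\sigma\in\mathscr T_\vartheta$;*

*(b) $\limsup_nE\int H\,d\nu^n\le E[\mu([0,T])\,H_\tau]$.*

*Proof. Step 1: the limit.* Let $\lambda$ be a probability measure on $(\mathbb Q\cap[0,T])\cup\{T\}$ that charges every point. The distribution functions of the $\mu^n$ are bounded in $L^2(P\otimes\lambda)$. By Mazur's lemma, suitable forward convex combinations converge in norm, and a subsequence converges a.s. at all these points. This gives a.s. weak convergence to some $\mu$. The limit is adapted because the filtration is right-continuous, and its total mass is $\mathscr F_\vartheta$-measurable. In particular, $\tau$ is a stopping time.

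*Step 2: convergence of integrals.* The process $\bar\phi_t:=h^{-1}\int_t^{t+h}\phi(X_{u\wedge T})\,du$ has continuous paths. Let $\nu$ be any adapted random measure of mass at most one. Integrating over its quantiles, which are stopping times (Riedel and Steg 2014, Lemma A.2), and using (2.1), we get

$$E\int|\phi(X)-\bar\phi|\,d\nu\le\operatorname{Lip}(\phi)\,\rho(h).$$

Call $t<T$ *good* if $\mu(\{t\})=0$ a.s. All but countably many $t$ are good. Let $I=[0,T]$, or $I=(t,T]$ with $t$ good. Then $\int_I\bar\phi\,d\nu^n\to\int_I\bar\phi\,d\mu$ a.s. Letting $h\downarrow0$ shows that $\int_I\phi(X)\,d\nu^n\to\int_I\phi(X)\,d\mu$ in $L^1$. Moreover $\limsup_n\nu^n(\{T\})\le\mu(\{T\})$. So for every event $B$,

$$\limsup_nE\Bigl[\mathbf 1_B\int_IH\,d\nu^n\Bigr]\le E\Bigl[\mathbf 1_B\int_IH\,d\mu\Bigr]. \tag{A.8}$$

*Step 3: the constraint in the limit.* Let $t$ be good, $h>0$, and $B\in\mathscr F_t$ with $B\subset\{\vartheta\le t\}$. Apply (A.7) at the first grid date after $t$, and use (2.1) for $J$. This gives

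$$E\Bigl[\mathbf 1_B\int_{(t,T]}(H_u-J_t)\,\mu^n(du)\Bigr]\ge-CE\bigl[\mu^n([t,t+h])\bigr]-o(1).$$

The inequality is linear in $\mu^n$, so it passes to $\nu^n$. By (A.8) and weak convergence it passes to $\mu$, without the error term. As $h\downarrow0$, the right side tends to zero.

Now approximate $\sigma\in\mathscr T_\vartheta$ from above by stopping times with finitely many values, each good or equal to $T$. Right-continuity of $J$ gives

$$E\Bigl[\int_{(\sigma,T]}(H_u-J_\sigma)\,\mu(du)\Bigm|\mathscr F_\sigma\Bigr]\ge0\qquad\text{for all }\sigma\in\mathscr T_\vartheta. \tag{A.9}$$

*Step 4: the end of the support.* Fix $\sigma\in\mathscr T_\vartheta$ and $B\in\mathscr F_\sigma$ with $B\subset\{\sigma<\tau\}=\{S_\sigma>0\}$. For $x\in(0,1)$ let

$$\tau_x:=\inf\{t\ge\sigma:S_t\le xS_\sigma\},\qquad g(x):=E[\mathbf 1_BS_\sigma H_{\tau_x}].$$

On $B$, the nonincreasing map $x\mapsto\tau_x$ carries the measure $S_\sigma\,dx$ to the restriction of $\mu$ to $(\sigma,T]$. Therefore

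$$\int_{(\tau_x,T]}(H_u-H_{\tau_x})\,\mu(du)=S_\sigma\int_0^x(H_{\tau_y}-H_{\tau_x})\,dy .$$

Apply (A.9) at $\tau_x$ and use $H\le J$ on $[0,T)$. This yields $\int_0^xg(y)\,dy\ge xg(x)$. So the average $\bar g(x):=x^{-1}\int_0^xg(y)\,dy$ is locally absolutely continuous with derivative $(g-\bar g)/x\le0$, and hence nonincreasing.

As $x\downarrow0$ we have $\tau_x\uparrow\tau$ on $B$. By (2.1) and $\chi\ge0$, it follows that $\limsup_{x\downarrow0}g(x)\le E[\mathbf 1_BS_\sigma H_\tau]$. The same bound then holds for $\bar g(1)$. Since $B$ was arbitrary, this and (A.9) give

$$S_\sigma J_\sigma\le E\Bigl[\int_{(\sigma,T]}H\,d\mu\Bigm|\mathscr F_\sigma\Bigr]\le S_\sigma E[H_\tau\mid\mathscr F_\sigma]. \tag{A.10}$$

This proves (a).

For (b), note that $H_\vartheta\le E[H_\tau\mid\mathscr F_\vartheta]$. This follows from (a) on $\{\tau>\vartheta\}$ and is an equality elsewhere. Adding the atom at $\vartheta$ to (A.10) with $\sigma=\vartheta$ gives $E\int H\,d\mu\le E[\mu([0,T])H_\tau]$. Now use (A.8). ∎
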